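\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\Var}{\operatorname{Var}_\pi}
\newcommand{\Id}{\mathrm{Id}}

\title{The best drift function for MCMC error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean square error bound of {\L}atuszy\'nski and Niemiro holds with any drift function $V$ that dominates the squared integrand. We determine what it gives when $V$ is chosen optimally. Let $\rho$ be the exponential rate of $\beta$-mixing of the chain. We prove that every rate above $\sqrt\rho$ is a rate of $V$-uniform ergodicity for some $V$, with constants that depend only on the mixing coefficients. The square root cannot be improved, even for a lifted Metropolis algorithm. We also find the sharp exponents for the norms $V^{1/r}$ when $V$ must dominate a given function in $L^s(\pi)$. For reversible chains the best rate is exactly $\rho$. The infimum of the leading term of the bound, whenever finite, then lies between $T\Var f$ and $2730\,T\Var f$, where $T$ is comparable to the larger of the relaxation time and the average mixing time.
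\end{abstract}

\noindent\emph{AMS subject classifications:} Primary 60J05, 65C05; secondary 47A35.\\
\emph{Keywords:} MCMC estimation, drift function, $V$-uniform ergodicity, $\beta$-mixing, convergence rate, maximal inequality.

\section{Introduction}

Markov chain Monte Carlo (MCMC) approximates an integral $I=\int_\X f\,d\pi$ by the average $\hat I_n=\frac1n\sum_{i=0}^{n-1}f(X_i)$ along a chain whose kernel $P$ preserves $\pi$. When $f$ is unbounded, the error is usually studied through a drift function $V\ge1$. {\L}atuszy\'nski and Niemiro \cite[Corollary 3.2]{LN} proved that, with $f_c=f-\pi f$,
\begin{equation}\label{eq:LN}
E_x(\hat I_n-I)^2\le\frac{|f_c^2|_V}{n}\Big(1+\frac{2M_2\gamma_2}{1-\gamma_2}\Big)\Big(\pi V+\frac{MV(x)}{n(1-\gamma)}\Big),
\end{equation}
and they derived run lengths for confidence estimation from this inequality. Their drift condition enters the proof only through two estimates in weighted operator norms,
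\begin{equation}\label{eq:two}
|||P^n-\pi|||_V\le M\gamma^n,\qquad |||P^n-\pi|||_{V^{1/2}}\le M_2\gamma_2^n .
\end{equation}
A more general version uses the norms $V^{1/r}$, whose constants are obtained with the help of Jensen's inequality.

The left side of (\ref{eq:LN}) does not involve $V$, so one is free to look for the $V$ that makes the right side smallest. Remarks 3.3, 3.5 and 4.2 of \cite{LN} discuss this choice heuristically. They describe a conflict between the size of $V$ and its rate, expect that a good $V$ brings $|f_c^2|_V\,\pi V$ close to $\Var f$, and single out the factor $1+2M_2\gamma_2/(1-\gamma_2)$ as the main source of loss. This paper asks how small these quantities can be made, for a given chain and a given $f$.

Qualitative answers are classical. Geometric ergodicity is equivalent to exponential $\beta$-mixing \cite{NT} and to the existence of a drift function \cite{MT}, which can be given any fixed number of finite moments \cite{RR}. For irreducible aperiodic reversible chains it is also equivalent to an $L^2$ spectral gap \cite{RR,RT}. Gallegos-Herrada, Ledvinka and Rosenthal \cite{GLR} collect 34 equivalent conditions. Closest to our question, Kontoyiannis and Meyn \cite[Theorem 1.3]{KM} show that under an $L^2$ spectral gap every $h\in L^2(\pi)$ is dominated by a drift function, and they observe that for a geometrically ergodic chain $h^2$ need not be. These results do not say how good the rate and the constant of the drift function can be.

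The quantitative literature starts from a given $V$. It yields convergence rates \cite{Bax,Jer}, bounds on the mean square error \cite{LN,LMN}, and bounds on the $\beta$-mixing coefficients \cite[Section 2.3.2]{WA}. Qin and Hobert \cite{QH} show that rates computed from one-step drift and minorization constants can be necessarily poor. Their result concerns what those constants certify, and leaves open what is true of the norms in (\ref{eq:two}).

Our approach is to construct $V$ from the mixing behaviour of the chain. Section \ref{sec:pre} contains the tools, including a characterization of the integrands to which (\ref{eq:LN}) applies. In Section \ref{sec:rate} we show that the best rate $\gamma$ lies between the $\beta$-mixing rate $\rho$ and $\sqrt\rho$, we obtain the corresponding result for $V^{1/r}$, and we show that $M$ can be an absolute constant. Section \ref{sec:rev} treats reversible chains. There we find the best $\gamma_2$ exactly, and the best leading term of (\ref{eq:LN}) up to an absolute factor. The examples in Section \ref{sec:ex} show that the exponents of Section \ref{sec:rate} are optimal.

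Several ingredients are borrowed. The iteration in Lemma \ref{lem:RdF} is Rubio de Francia's method of constructing weights \cite{RdF}. The maximal inequality of Theorem \ref{thm:max} was applied to mixing times by Basu, Hermon and Peres \cite{BHP}. First-entrance and last-exit decompositions are standard \cite{MT,Bax}, and so is separating a part with bounded density from a kernel (see e.g.\ \cite{Hen}). The main new step is the Hilbert--Schmidt renewal estimate in the proof of Theorem \ref{thm:root}.

\subsection{Notation and Basic Definitions}

The state space $\X$ is standard Borel. The invariant probability $\pi$ is not a point mass, and $P^*$ is the time reversal of $P$. Inequalities between functions or kernels are understood to hold for $\pi$-almost every $x$. Countably many such inequalities hold everywhere on some absorbing set of full measure. We put $|g|_V=\operatorname{ess\,sup}|g|/V$, and $\|\cdot\|_q$ denotes both the norm of $L^q(\pi)$ and the operator norm on that space.

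Let $\Pi(x,\cdot)=\pi$, and let $\Delta_n(x,\cdot)=|P^n(x,\cdot)-\pi|$ be the total variation measure. The kernel $\Delta_n^*$ is defined in the same way from $P^*$. The norm in (\ref{eq:two}) is $|||P^n-\pi|||_V=|\Delta_nV|_V$. The $\beta$-mixing coefficients are
\[
\beta(n)=\int\|P^n(x,\cdot)-\pi\|_{\rm tv}\,\pi(dx)=\tfrac12\,\pi\Delta_n1 .
\]
Their rate and their time scale are
\[
\rho=\limsup_{n\to\infty}\beta(n)^{1/n},\qquad
T=\inf\{t\ge1:\ \beta(n)\le e^{1-n/t}\text{ for all }n\ge0\}.
\]

We call $V:\X\to[1,\infty)$ \emph{admissible with constants $(M,\gamma)$}, or \emph{with rate $\gamma$}, if $M<\infty$, $0<\gamma<1$ and
\[
\Delta_nV\le M\gamma^nV\qquad\text{for all }n\ge0 .
\]
The case $n=0$ gives $\pi V<\infty$. It also gives $M\ge1$, because $\Id-\Pi$ is a nonzero projection. Every $V$ that satisfies Assumption 2.1 of \cite{LN} is admissible \cite{Bax}. Conversely, an admissible $V$ is within constant factors of a solution of the geometric drift inequality towards a set that is small for some power of $P$ \cite[Theorem 16.0.1]{MT}. Thus the admissible functions are the drift functions in the usual wide sense.

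Two quantities measure the best choice of $V$. For $g\ge0$ and $r\ge1$, the best rate is
\[
\gamma_r^\star(g)=\inf\{\gamma:\ V^{1/r}\text{ has rate }\gamma\text{ for some admissible }V\ge g\}.
\]
The best leading term of (\ref{eq:LN}) is
\[
\BB(f)=\inf_{V\text{ admissible}}|f_c^2|_V\,\pi V\,\Gamma(V),\qquad
\Gamma(V)=\inf\Big(1+\frac{2M_2\gamma_2}{1-\gamma_2}\Big),
\]
where the last infimum is over the constants $(M_2,\gamma_2)$ of $V^{1/2}$.

\section{Admissible Functions and Preliminary Lemmas}\label{sec:pre}

Multiplying $P^n-\Pi$ on either side by $P^j$ or by $P^j-\Pi$ gives $P^{n+j}-\Pi$. Hence
\begin{equation}\label{eq:sub}
\Delta_{n+j}\le P^j\Delta_n,\qquad \Delta_{n+j}\le\Delta_nP^j,\qquad \Delta_{n+j}\le\Delta_n\Delta_j .
\end{equation}
In particular $\Delta_n1$ and $\beta(n)$ are nonincreasing in $n$. Since $\Delta_n\le P^n+\Pi$, we have $\|\Delta_n\|_q\le2$ for $1\le q\le\infty$. Put $\mu_n(dx,dy)=\pi(dx)P^n(x,dy)$. The total variation measure of $\mu_n-\pi\otimes\pi$ is $\pi(dx)\Delta_n(x,dy)$, so
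\begin{equation}\label{eq:adj}
\pi(h\,\Delta_ng)=\pi(g\,\Delta_n^*h)\qquad(g,h\ge0).
\end{equation}
Therefore $P$ and $P^*$ have the same coefficients $\beta(n)$.

\begin{lemma}\label{lem:basic}
\textup{(a)} If $V$ has constants $(M,\gamma)$, then $2\beta(n)\le\pi V\,M\gamma^n$. For $0<\xi\le1$ the function $V^\xi$ has constants $(2^{1-\xi}M^\xi,\gamma^\xi)$.

\textup{(b)} If $2\beta(n)\le M\gamma^n$ for all $n$, with $M\ge1$ and $0<\gamma<1$, then $T\le1+2M\gamma/(1-\gamma)$.
\end{lemma}

\begin{proof}
For (a), integrate $\Delta_n1\le\Delta_nV\le M\gamma^nV$, and use H\"older's inequality $\Delta_nV^\xi\le(\Delta_n1)^{1-\xi}(\Delta_nV)^\xi$.

For (b), let $D=1+2M\gamma/(1-\gamma)$ and $t=1/(1-\gamma)$. Then $1\le t\le D$ and $M\gamma\le D/t$. If $n\le D$, then $\beta(n)\le1\le e^{1-n/D}$. If $n>D$, then $(n-1)/t\ge(n/D-1)+(D/t-1)$, and so
\[
\beta(n)\le\frac Dt\,e^{-(n-1)/t}\le\frac Dt\,e^{1-D/t}\,e^{1-n/D}\le e^{1-n/D}.\qedhere
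\]
\end{proof}

The next lemma passes from $P^m$ to $P$ without losing a factor of $m$.

\begin{lemma}\label{lem:skel}
Let $W$ be admissible for $P^m$ with constants $(M,\gamma^m)$, and put $c=M+\pi W$. Then $V=\frac1m\sum_{j=0}^{m-1}P^jW$ is admissible for $P$ with constants $(c(M+2)\gamma^{-2m},\gamma)$, and $\|V\|_2\le\|W\|_2$.
\end{lemma}

\begin{proof}
We have $P^mW\le\Delta_mW+\pi W\le cW$. For $n<m$ this gives $P^nV\le cV$, so $\Delta_nV\le2cV$. For $n\ge m$ and $0\le j<m$, write $n+j-m=km+i$ with $0\le i<m$. By (\ref{eq:sub}),
\[
\Delta_nP^jW\le\Delta_{n+j-m}P^mW\le cP^i\Delta_{km}W\le cM\gamma^{n-2m}P^iW .
\]
The map $j\mapsto i$ is a permutation, so averaging over $j$ gives $\Delta_nV\le cM\gamma^{n-2m}V$. The norm bound holds because $\|P\|_2=1$.
\end{proof}

\begin{lemma}[cf.\ \cite{RdF}]\label{lem:RdF}
Let $\mathcal S$ be a positively homogeneous, countably subadditive map on nonnegative functions. Suppose that $\|\mathcal Sg\|\le c\|g\|$ for all $g\ge0$, in some weighted $L^q$ norm. If $R>c$ and $\|g\|<\infty$, there is $W\ge g$ with $\mathcal SW\le RW$ and $\|W\|\le\|g\|/(1-c/R)$.
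\end{lemma}

\begin{proof}
Take $W=\sum_{k\ge0}R^{-k}\mathcal S^kg$.
\end{proof}

We apply this to the maximal operator
\[
\MM_\gamma g=\sup_{n\ge0}\gamma^{-n}\Delta_ng .
\]
A function $V\ge1$ has constants $(M,\gamma)$ exactly when $\MM_\gamma V\le MV$. If $U$ is admissible for $P^*$ with constants $(M,\gamma)$, then bounding the supremum by a sum and using (\ref{eq:adj}) gives
\begin{equation}\label{eq:L1}
\pi(U\MM_{\gamma'}g)\le\frac{M}{1-\gamma/\gamma'}\,\pi(Ug)\qquad(\gamma<\gamma'\le1).
\end{equation}

\begin{lemma}[Duality]\label{lem:dual}
Let $g\ge0$.
\begin{itemize}
\item[\textup{(a)}] Suppose $U$ is admissible for $P^*$ with rate $\gamma$ and $\pi(Ug)<\infty$. For every $\gamma'\in(\gamma,1)$ there is $V\ge g$, admissible for $P$ with rate $\gamma'$, such that $\pi(UV)<\infty$.
\item[\textup{(b)}] Some function admissible for $P$ dominates $g$ if and only if $\pi(Ug)<\infty$ for some $U$ admissible for $P^*$.
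\item[\textup{(c)}] This holds for every integrable $g\ge0$ if and only if $P^*$ is uniformly ergodic, in the sense that the constant $1$ is admissible for $P^*$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), apply Lemma \ref{lem:RdF} in $L^1(U\pi)$ to $\MM_{\gamma'}$ and $g+1$, using (\ref{eq:L1}).

This proves one direction of (b). For the other, let $V\ge g$ be admissible for $P$. Apply (a) to the function $1$, with the roles of $P$ and $P^*$ exchanged. We obtain $U$, admissible for $P^*$, with $\pi(UV)<\infty$.

In (c), sufficiency follows from (b). For necessity put $H=\sum_n\Delta_n^*1$. Then $\pi(gH)=\sum_n\pi\Delta_ng<\infty$ for every integrable $g\ge0$, so $H$ is essentially bounded. By monotonicity in $n$, $\|\Delta_n^*1\|_\infty\le\|H\|_\infty/(n+1)$, which is less than $1$ for large $n$. Geometric decay follows from (\ref{eq:sub}).
\end{proof}

For reversible chains we shall also need the following classical result.

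\begin{thm}[\cite{Stein,Rota,Starr}]\label{thm:max}
If $P$ is reversible and $1<q<\infty$, then $\|\sup_{n\ge0}P^{2n}|g|\|_q\le\frac q{q-1}\|g\|_q$.
\end{thm}

Treating even and odd powers separately, we obtain
\begin{equation}\label{eq:max}
\Big\|\sup_{n\ge0}P^n|g|\Big\|_q\le2\sqrt2\,\|g\|_q\qquad(2\le q<\infty).
\end{equation}

\section{The Best Rate}\label{sec:rate}

No reversibility and no transition density are assumed in this section.

\begin{thm}[Square Root Law]\label{thm:root}
Assume $\rho<1$.
\begin{itemize}
\item[\textup{(i)}] For every $\gamma\in(\sqrt\rho,1)$ there is an admissible $V$ with constants $(M,\gamma)$ and $\pi V^2<\infty$. If $\beta(n)\le ba^{2n}$ for all $n$, where $b\ge1$ and $0<a<\gamma$, then $M$ and $\pi V^2$ can be bounded in terms of $a,b,\gamma$ alone.
\item[\textup{(ii)}] Let $1<s\le\infty$ and $\kappa=\min\{\frac12,1-\frac1s\}$. For every nonnegative $g\in L^s(\pi)$ and every $r\ge1$,
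\begin{equation}\label{eq:rates}
\rho\le\gamma_r^\star(g)\le\rho^{\kappa/r}.
\end{equation}
\item[\textup{(iii)}] For every $s\in(1,\infty]$ and every value of $\rho$ in $(0,1)$, there are a countable chain and $g\in L^s(\pi)$ such that $\gamma_r^\star(g)=\rho^{\kappa/r}$ for all $r\ge1$.
\end{itemize}
\end{thm}

The uniformity in (i) gives a form of the equivalence between geometric and $V$-uniform ergodicity in which all constants are absolute.

\begin{cor}\label{cor:abs}
There is an absolute constant $C$ such that every chain with $\rho<1$ has an admissible $V$ with constants $(C,e^{-1/(5T)})$ and $\pi V^2\le C$. Moreover
\[
T\le\inf_{V\text{ admissible}}\pi V\,\Gamma(V)\le CT .
\]
In particular $\BB(f)\le CT\|f_c\|_\infty^2$.
\end{cor}

\begin{remark}
Lemma 2.4 of \cite{LN} passes from $V$ to $V^{1/r}$ by Jensen's inequality, at the cost of an $r$th root in the drift rate. By (iii), there are chains for which the true rates behave in the same way, even if $V$ is optimized separately for each $r$.
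\end{remark}

\begin{remark}
The rate $\rho$ cannot be replaced by the rate of convergence from a fixed starting point. On $\{0,1,\dots\}$ let $\pi(x)=(1-\theta)\theta^x$, $P(0,\cdot)=\pi$, and $P(x,x-1)=1$ for $x\ge1$. Then $P^n(x,\cdot)=\pi$ for $n>x$. Nevertheless $\beta(n)\ge\theta\pi(n)$, so no admissible function has a rate below $\theta$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:root}]
(i) Since $\gamma>\sqrt\rho$, numbers $a,b$ as in the statement exist. Let $\lambda<\lambda'$ divide $[a,\gamma]$ into three equal parts. The letter $C$ denotes constants that depend only on $a,b,\gamma$.

\emph{Step 1: a stopping time.} By the Hahn decomposition, for each $n\ge1$ there is $G_n\subseteq\X^2$ such that $\mu_n\le2\pi\otimes\pi$ on $G_n$ and $\mu_n\ge2\pi\otimes\pi$ on $G_n^c$. Then
\[
\mu_n(G_n^c)\le2(\mu_n-\pi\otimes\pi)(G_n^c)\le2\beta(n).
\]
Call a pair of times $t<t'$ \emph{good} if $(X_t,X_{t'})\in G_{t'-t}$. Let $\tau$ be the first $n\ge1$ for which $(0,n)$ is good, and put
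\[
K_k(x,dy)=P_x(\tau=k,\ X_k\in dy),\qquad v_n(x)=P_x(\tau>n).
\]
We have $0\le v_n\le1$ and $\pi v_n\le2ba^{2n}$ for all $n\ge0$. The measure $\pi(dx)K_k(x,dy)$ has a density with respect to $\pi\otimes\pi$. This density is at most $2$, and its integral is at most $\pi v_{k-1}$. Its square therefore has integral at most $4ba^{2(k-1)}$. The Hilbert--Schmidt norm dominates the operator norm, so
\begin{equation}\label{eq:HS}
\|K_k\|_2\le2\sqrt b\,a^{k-1},\qquad\|v_n\|_2\le\sqrt{2b}\,a^n .
\end{equation}
Let $\epsilon(j)=\sum_{k>j}2\sqrt b\,a^{k-1}\lambda^{-k}$. Choose $N\ge1$ with $\epsilon(N)\le\frac12$, and then $m>N$ with $\lambda^{-N}\epsilon(m)\le\frac12$.

\emph{Step 2: splitting $P^m$.} Write $Q=P^m=A+B$, where
\[
A(x,dy)=P_x\big([0,m]\text{ contains no good pair},\ X_m\in dy\big).
\]
A union bound over the pairs gives
\begin{equation}\label{eq:B}
0\le B\le\sum_{0\le t<t'\le m}P^t(2\Pi)P^{m-t'}=L\Pi,\qquad L=m(m+1).
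\end{equation}
We claim that
\begin{equation}\label{eq:A}
\|A^k1\|_2\le D\lambda^{mk},\qquad D=2\sqrt{2b}\,\lambda^{-N}.
\end{equation}

For $n\ge1$ write $n=j+lm$ with $1\le j\le m$. Divide $[0,n]$ into the cells $[0,j],[j,j+m],\dots,[n-m,n]$. Let $E_n$ be the event that no cell contains a good pair, let $E_0$ be the sure event, and put $u_n(x)=P_x(E_n)$. Then $u_{km}=A^k1$.

The cells are laid out backwards from $n$. Hence, on $E_n$, the shifted path $(X_k,X_{k+1},\dots)$ belongs to $E_{n-k}$ for every $k\le n$. Also $\tau>j$ on $E_n$. The Markov property now gives
\begin{equation}\label{eq:ren}
u_n\le\sum_{k=j+1}^nK_ku_{n-k}+v_n,\qquad u_n\le P^ju_{n-j}.
\end{equation}

We prove $\|u_n\|_2\le D\lambda^n$ by induction. For $n\le N$ it follows from $u_n\le1$. Let $n>N$. If $j\ge N$, then (\ref{eq:HS}) and the first inequality in (\ref{eq:ren}) give
\[
\|u_n\|_2\le\lambda^n\big(D\epsilon(N)+\sqrt{2b}\big)\le D\lambda^n .
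\]
If $j<N$, then $n-j$ is a positive multiple of $m$, so its first cell has length $m$. Use the second inequality in (\ref{eq:ren}) at time $n$, and then the first at time $n-j$:
\[
\|u_n\|_2\le\|u_{n-j}\|_2\le\lambda^{n-N}\big(D\epsilon(m)+\sqrt{2b}\big)\le D\lambda^n .
\]
This proves (\ref{eq:A}).

\emph{Step 3: the function.} Put $\delta=(\lambda')^m$ and $W=\sum_{k\ge0}\delta^{-k}A^k1$. Then $W\ge1$ and $AW\le\delta W$, and (\ref{eq:A}) gives $\|W\|_2\le C$. Expand $(A+B)^k$ according to the last, respectively the first, occurrence of $B$. Multiplying by $\Id-\Pi$ on the left, respectively on the right, we get
\begin{align}
Q^k-\Pi&=(\Id-\Pi)A^k+\sum_{i=0}^{k-1}(Q^{k-1-i}-\Pi)BA^i,\label{eq:last}\\
Q^k-\Pi&=A^k(\Id-\Pi)+\sum_{i=0}^{k-1}A^iB(Q^{k-1-i}-\Pi).\label{eq:first}
\end{align}
By (\ref{eq:B}), $BA^iW\le L\delta^i\pi W$. Also $\beta(ml)\le b\delta^l$. So (\ref{eq:last}) yields
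\[
\pi\Delta_{mk}W\le2\delta^k\pi W+2L\,\pi W\sum_{i=0}^{k-1}\beta(m(k-1-i))\,\delta^i\le C(k+1)\delta^k .
\]
Insert this in (\ref{eq:first}), using (\ref{eq:B}) and $A^i1\le A^iW\le\delta^iW$:
\[
\Delta_{mk}W\le(1+\pi W)\delta^kW+L\sum_{i=0}^{k-1}\big(\pi\Delta_{m(k-1-i)}W\big)\,\delta^iW\le C(k+1)^2\delta^kW .
\]
Since $\delta<\gamma^m$, the function $W$ is admissible for $P^m$ with constants $(C,\gamma^m)$. Lemma \ref{lem:skel} completes the proof of (i).

(ii) The lower bound is Lemma \ref{lem:basic}(a) applied to $V^{1/r}$. For the upper bound, fix $\gamma\in(\sqrt\rho,1)$. Part (i), applied to $P^*$, gives $U\in L^2(\pi)$ with rate $\gamma$. Then $U^{2\kappa}$ is admissible for $P^*$ with rate $\gamma^{2\kappa}$, and it belongs to $L^{1/\kappa}(\pi)$. Because $\kappa+1/s\le1$, we have $\pi(U^{2\kappa}g)<\infty$. Lemma \ref{lem:dual}(a) gives an admissible $V\ge g$ with any rate $\gamma'\in(\gamma^{2\kappa},1)$, and $V^{1/r}$ has rate $(\gamma')^{1/r}$. Let $\gamma'\downarrow\gamma^{2\kappa}$ and $\gamma\downarrow\sqrt\rho$.

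Part (iii) is proved in Section \ref{sec:sharp}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:abs}]
Lemma \ref{lem:basic}(b) shows that $T<\infty$. Let $m=\lceil T\rceil\le2T$. The mixing coefficients of $P^m$ satisfy $\beta(mk)\le e^{1-k}$. Apply Theorem \ref{thm:root}(i) to $P^m$ with $b=e$, $a=e^{-1/2}$ and rate $e^{-2/5}$, and then apply Lemma \ref{lem:skel}. This gives $V$ with rate $e^{-2/(5m)}\le e^{-1/(5T)}$ and with absolute bounds on $M$ and $\pi V^2$. By Lemma \ref{lem:basic}(a), $\Gamma(V)\le1+20\sqrt{2M}\,T$.

Conversely, if $V^{1/2}$ has constants $(M_2,\gamma_2)$, then $2\beta(n)\le\pi V\,M_2\gamma_2^n$. Lemma \ref{lem:basic}(b) gives $T\le\pi V\,\Gamma(V)$.
\end{proof}

\section{The Best Bound for Reversible Chains}\label{sec:rev}

Let $P$ be reversible and put $\lambda_*=\|P-\Pi\|_2$. The relaxation time and the average mixing time (cf.\ \cite{MS,WA}) are
\[
t_{\rm rel}=\frac1{1-\lambda_*},\qquad t_{\rm av}=\min\{n:\beta(n)\le1/100\}.
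\]
Let $\sigma(n)$ be the mass of the part of $\mu_n$ that is singular to $\pi\otimes\pi$, and let $\rho_{\rm sing}=\limsup_n\sigma(n)^{1/n}$.

\begin{thm}[Best Bound]\label{thm:rev}
Let $P$ be reversible with $\rho<1$. Suppose that $\Var f>0$ and that some admissible function dominates $f_c^2$.
\begin{itemize}
\item[\textup{(i)}] $T\Var f\le\BB(f)\le2730\,T\Var f$.
\item[\textup{(ii)}] For all $\gamma_2\in(\rho,1)$ and $\varepsilon>0$, there is an admissible $V$ such that $V^{1/2}$ has rate $\gamma_2$ and $|f_c^2|_V\,\pi V\le(1+\varepsilon)\Var f$. In particular $\gamma_2^\star(f_c^2)=\gamma_1^\star(1)=\rho$.
\item[\textup{(iii)}] We have $\rho=\max\{\lambda_*,\rho_{\rm sing}\}$ and
\[
\tfrac17\max\{t_{\rm rel},t_{\rm av}\}\le T\le3\max\{t_{\rm rel},t_{\rm av}\}.
\]
\end{itemize}
\end{thm}

\begin{remark}
Without the domination hypothesis, $\BB(f)=\infty$. The hypothesis is characterized by Lemma \ref{lem:dual}(b). By Theorem \ref{thm:root}(ii) it holds whenever $\pi|f|^p<\infty$ for some $p>2$. It holds for all $f\in L^2(\pi)$ only if the chain is uniformly ergodic.
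\end{remark}

\begin{remark}
Suppose $P(x,\cdot)$ is the sum of $h(x)\delta_x$ and a measure absolutely continuous with respect to $\pi$. This covers countable chains and Metropolis--Hastings algorithms with a proposal density. Then $\sigma(n)$ is the integral of $h^n$ against the nonatomic part of $\pi$. On that part $h\le\lambda_*$, because $\int_Eh\,d\pi\le\lambda_*\pi(E)+\pi(E)^2$ for every $E$, and $\pi(E)$ can be taken arbitrarily small. Hence $\rho=\lambda_*$: the best weighted-norm rate of these algorithms is their $L^2$ rate.
\end{remark}

The proof rests on two lemmas.

\begin{lemma}\label{lem:L2}
For reversible $P$ we have $\rho=\max\{\lambda_*,\rho_{\rm sing}\}$ and
\begin{equation}\label{eq:L2}
\|\Delta_n\|_2\le\lambda_*^n+2\sqrt{\beta(n)},\qquad\limsup_{n\to\infty}\|\Delta_n\|_2^{1/n}\le\rho .
\end{equation}
\end{lemma}

\begin{proof}
We first recall why $\lambda_*\le\rho$ (cf.\ \cite{RR}). If $g$ is bounded and $\pi g=0$, then $\pi(gP^{2n}g)\le2\|g\|_\infty^2\beta(2n)$. The spectral measure of $g$ is therefore supported in $[-\rho,\rho]$. Such $g$ are dense among the centred functions in $L^2(\pi)$.

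Next, $\Delta_n=(P^n-\Pi)+2(\Pi-P^n)_+$. The kernel $(\Pi-P^n)_+$ has a density with values in $[0,1]$ and with integral $\beta(n)$. Its Hilbert--Schmidt norm is thus at most $\sqrt{\beta(n)}$, which proves the first inequality in (\ref{eq:L2}).

Now let $D_n$ be nonnegative kernels, bounded on $L^2(\pi)$, with $D_{n+1}\le PD_n$ and $D_{n+1}\le D_nP$. Writing $P=\Pi+(P-\Pi)$, we find
\[
\|D_{n+1}1\|_2\le\pi D_n1+\lambda_*\|D_n1\|_2,\qquad
\|D_{n+1}\|_2\le\|D_n1\|_2+\lambda_*\|D_n\|_2 .
\]
Solving these recursions in turn gives
\begin{equation}\label{eq:rec}
\limsup_n\|D_n\|_2^{1/n}\le\max\Big\{\lambda_*,\ \limsup_n(\pi D_n1)^{1/n}\Big\}.
\end{equation}
By (\ref{eq:sub}) we may take $D_n=\Delta_n$. This proves the second inequality in (\ref{eq:L2}).

Since $\sigma(n)\le\beta(n)$, it remains to show that $\rho\le\zeta$ for every $\zeta>\max\{\lambda_*,\rho_{\rm sing}\}$. Take $D_n=(P^n-L_n\Pi)_+$, with $L_n$ increasing so fast that $\pi D_n1\le\sigma(n)+n^{-n}$. These kernels satisfy the hypotheses of (\ref{eq:rec}), because $P^{n+1}-L_{n+1}\Pi\le P(P^n-L_n\Pi)=(P^n-L_n\Pi)P$. So $\|D_m\|_2\le\zeta^m$ for some $m$.

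Use (\ref{eq:first}) with $Q=P^m$, $A=D_m$ and $B=Q-A\le L_m\Pi$. For $|g|\le1$ we have $|B(Q^l-\Pi)g|\le L_m\|(Q^l-\Pi)g\|_2\le L_m\zeta^{ml}$. Also $\pi A^i1\le\zeta^{mi}$. Hence $2\beta(mk)\le2\zeta^{mk}+kL_m\zeta^{m(k-1)}$. As $\beta$ is nonincreasing, $\rho\le\zeta$.
\end{proof}

\begin{lemma}\label{lem:build}
In the setting of Theorem \ref{thm:rev}, let $\gamma,\eta\in(0,1)$, and let $N\ge1$ satisfy $\|\Delta_N\|_2<\frac12\gamma^N$. Then there is an admissible $V$ such that $V^{1/2}$ has constants $(10\gamma^{-N}/\eta,\gamma)$ and $|f_c^2|_V\,\pi V\le(1-\eta)^{-2}\Var f$.
\end{lemma}

\begin{proof}
\emph{Step 1: the maximal operator on $L^q(\pi)$.} Choose $\gamma_0<\gamma$ so close to $\gamma$ that $\|\Delta_N\|_2<\frac12\gamma_0^N$ and $2\sqrt2\,\gamma_0^{-N}\le3\gamma^{-N}$. By the Riesz--Thorin theorem there is $q_0>2$ such that $\|\Delta_N\|_q\le\frac12\gamma_0^N$ for $2\le q\le q_0$. From (\ref{eq:sub}),
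\[
\MM_{\gamma_0}g\le\sum_{k\ge0}\gamma_0^{-(k+1)N}\sup_{j\ge0}P^j\Delta_{kN}g .
\]
Together with (\ref{eq:max}) this gives, for $2\le q\le q_0$,
\begin{equation}\label{eq:Lq}
\|\MM_{\gamma_0}g\|_q\le2\sqrt2\,\gamma_0^{-N}\Big(2+\sum_{k\ge1}2^{-k}\Big)\|g\|_q\le9\gamma^{-N}\|g\|_q .
\end{equation}

\emph{Step 2: a weighted space.} We need a space on which squares can be controlled as well. Lemma \ref{lem:dual}(b) provides an admissible $U$ with $\pi(Uf_c^2)<\infty$. For small $\xi>0$ put
\[
\|g\|_{(\xi)}^2=\pi(U^\xi g^2),\qquad q=\frac{2-\xi}{1-\xi}.
\]
We take $\xi$ so small that $q\le q_0$ and $\gamma_0^{1-\xi/2}\le\gamma$.

Let $g\ge0$ and $\|g\|_{(\xi)}=1$. Set $h=U^\xi g^2$, $g_1=h/U$ and $g_0=h^{1/q}$. Then $g=g_1^{\xi/2}g_0^{1-\xi/2}$ and $\pi(Ug_1)=\|g_0\|_q=1$. H\"older's inequality for the measures $\Delta_n(x,\cdot)$ gives
\[
\MM_\gamma g\le(\MM_1g_1)^{\xi/2}(\MM_{\gamma_0}g_0)^{1-\xi/2}.
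\]
H\"older's inequality for $\pi$, followed by (\ref{eq:L1}) and (\ref{eq:Lq}), now gives
\[
\|\MM_\gamma g\|_{(\xi)}^2\le\big[\pi(U\MM_1g_1)\big]^\xi\,\|\MM_{\gamma_0}g_0\|_q^{2-\xi}\le C_U^\xi\,(9\gamma^{-N})^{2-\xi},
\]
where $C_U$ does not depend on $\xi$. So for all small $\xi$, the norm of $\MM_\gamma$ with respect to $\|\cdot\|_{(\xi)}$ is at most $9.25\gamma^{-N}$. By dominated convergence, $\||f_c|+\xi\|_{(\xi)}\to\|f_c\|_2$ as $\xi\to0$. We may therefore fix $\xi$ so that, in addition,
\begin{equation}\label{eq:xi}
\frac{\||f_c|+\xi\|_{(\xi)}}{1-0.95\eta}\le\frac{\|f_c\|_2}{1-\eta}.
\end{equation}

\emph{Step 3: iteration.} The function $U^\xi$ is admissible. By (\ref{eq:L1}) there is $\gamma'<1$ for which the map $\mathcal Ng=(\MM_{\gamma'}(g^2))^{1/2}$ is bounded with respect to $\|\cdot\|_{(\xi)}$. This map is positively homogeneous, and it is countably subadditive by Minkowski's inequality. Choose $\epsilon>0$ so that $\mathcal S=\MM_\gamma+\epsilon\mathcal N$ has norm at most $9.5\gamma^{-N}$.

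Apply Lemma \ref{lem:RdF} to $\mathcal S$ and $|f_c|+\xi$, with $R=10\gamma^{-N}/\eta$. We obtain $W\ge|f_c|+\xi$ such that
\[
\MM_\gamma W\le RW,\qquad\MM_{\gamma'}(W^2)\le(R/\epsilon)^2W^2 .
\]
By (\ref{eq:xi}), $\pi W^2\le\|W\|_{(\xi)}^2\le(1-\eta)^{-2}\Var f$. The function $V=W^2/\xi^2$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rev}]
(i) Let $W=V^{1/2}$ have constants $(M_2,\gamma_2)$. The measure $\pi(dx)\Delta_n(x,dy)$ is symmetric, so
\[
2\beta(n)\le\iint\frac12\Big(\frac{W(y)}{W(x)}+\frac{W(x)}{W(y)}\Big)\pi(dx)\Delta_n(x,dy)=\pi\Big(\frac{\Delta_nW}{W}\Big)\le M_2\gamma_2^n .
\]
Lemma \ref{lem:basic}(b) gives $\Gamma(V)\ge T$. Since $|f_c^2|_V\,\pi V\ge\Var f$, the lower bound follows.

For the upper bound take $N=\lceil6T\rceil\le7T$, $\gamma=2^{-1/N}$ and $\eta=1/3$. As $\lambda_*\le\rho\le e^{-1/T}$, inequality (\ref{eq:L2}) gives $\|\Delta_N\|_2\le e^{-6}+2e^{-5/2}<1/4$. Lemma \ref{lem:build} applies and gives $M_2=60$. Also $\gamma/(1-\gamma)\le N/\ln2$. Therefore
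\[
\BB(f)\le\frac94\Big(1+\frac{840\,T}{\ln2}\Big)\Var f\le2730\,T\Var f .
\]

(ii) By (\ref{eq:L2}), $\|\Delta_N\|_2<\frac12\gamma_2^N$ for large $N$. Apply Lemma \ref{lem:build} with small $\eta$. A multiple of $V$ dominates $f_c^2$, and $V^{1/2}$ is itself admissible. Hence both optimal rates are at most $\rho$. They are at least $\rho$ by Lemma \ref{lem:basic}(a).

(iii) The formula for $\rho$ is in Lemma \ref{lem:L2}. From $\lambda_*\le e^{-1/T}$ we get $t_{\rm rel}\le T+1\le2T$, and the definition of $T$ gives $t_{\rm av}\le\lceil(1+\ln100)T\rceil\le7T$. Conversely, let $N=\max\{\lceil2t_{\rm rel}\rceil,t_{\rm av}\}$. Then $\|\Delta_N\|_2\le e^{-2}+1/5<e^{-1}$. By (\ref{eq:sub}), $\beta(n)\le e^{-\lfloor n/N\rfloor}\le e^{1-n/N}$. So $T\le N\le3\max\{t_{\rm rel},t_{\rm av}\}$.
\end{proof}

\section{Examples}\label{sec:ex}

Throughout this section $0<\theta<1$.

\subsection{A Guided Walk}\label{sec:walk}

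Consider the chain on $\mathbb Z$ with
\[
P(x,x+1)=1\quad(x<0),\qquad P(x,x+1)=\theta,\quad P(x,-x)=1-\theta\quad(x\ge0).
\]
Read $|x|$ as a position and the sign as a direction. This is the guided, or lifted, Metropolis algorithm \cite{Gus,DHN} for a geometric target, with the two directions identified at the origin. Its invariant law is $\pi(x)=c\,\theta^{|x|}$, where $c=(1-\theta)/(1+\theta)$.

\begin{lemma}\label{lem:walk}
If $n>|x|+|y|$, then $P^n(x,y)=\pi(y)\big(1-(-\theta)^{n-|x|-|y|}\big)$.
\end{lemma}

\begin{proof}
For $k\ge0$, the first positive passage time from $k$ to $-k$ has a law $\phi$ that does not depend on $k$, namely $\phi_{2j+1}=(1-\theta)\theta^j$ and $\phi_{2j}=0$. So the renewal sequence $w_l=P^l(0,0)$ has generating function
\[
\frac{1-\theta z^2}{(1-z)(1+\theta z)},
\]
and $w_l=c(1-(-\theta)^l)$ for $l\ge1$. Let $w^+=\phi*w$. This is the sequence $w$ with $w_0=1$ replaced by $0$.

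Put $k=|x|$, $h=|y|$ and $l=n-k-h\ge1$. We must show that $P^n(x,y)=\theta^hw_l$. The probability $P^t(x,0)$ equals $w_{t-k}$ if $x\le0$, and $w^+_{t-k}$ if $x>0$. Starting from $0$, the probability of being at $y$ at time $i$ without having returned to $0$ equals $\theta^h1_{\{i=h\}}$ if $y\ge0$, and $\theta^h\phi_{i-h}$ if $y<0$.

Decompose according to the last visit to $0$. Unless $y<0<x$, the paths that visit $0$ contribute $\theta^hw_l$. No other path from $x$ to $y$ has length $n$, since $n>|k-h|$. If $y<0<x$, the paths that visit $0$ contribute $\theta^h(w^+*\phi)_l=\theta^h(w_l-\phi_l)$. The remaining paths contribute
\[
\theta^{(h-k)_+}\phi_{n-|k-h|}=\theta^{(h-k)_+}\phi_{l+2\min\{k,h\}}=\theta^h\phi_l .\qedhere
\]
\end{proof}

It follows that
\begin{equation}\label{eq:walk}
\beta(n)=\sum_{x,y}\pi(x)\big(\pi(y)-P^n(x,y)\big)_+\le\sum_{x,y}\theta^{\max\{n,|x|+|y|\}}=O(n^2\theta^n).
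\end{equation}
The case $x=y=0$ of the lemma shows that $\rho\ge\theta$, so $\rho=\theta$. On the other hand, $\Delta_n(0,n)=(1-c)\theta^n$ and $\Delta_{n+1}(n,0)=c\theta$. If $V$ has constants $(M,\gamma)$, then
\[
(1-c)\theta^nV(n)\le M\gamma^nV(0),\qquad c\theta V(0)\le M\gamma^{n+1}V(n).
\]
Multiplying these and letting $n\to\infty$ gives $\gamma\ge\sqrt\theta$. Thus $\gamma_1^\star(1)=\sqrt\rho$ for this algorithm.

\subsection{Sharpness for All Exponents}\label{sec:sharp}

\begin{proof}[Proof of Theorem \ref{thm:root}(iii)]
By (\ref{eq:rates}), it suffices to construct a chain with $\rho\le\theta$ and a function $g\in L^s(\pi)$ with $\gamma_r^\star(g)\ge\theta^{\kappa/r}$ for all $r\ge1$.

Consider an irreducible countable chain. Suppose that $V$ is admissible and that $V^{1/r}$ has rate $\gamma_r$. Then there is $C\ge1$ such that
\begin{equation}\label{eq:steps}
\begin{aligned}
P(x,y)V(y)&\le CV(x)&&\text{for all }x,y,\\
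V(y)&\le C\gamma_r^{rn}V(x)&&\text{whenever }P^n(x,y)=1 .
\end{aligned}
\end{equation}
The first inequality follows from $PV\le(M+\pi V)V$. For the second, note that $P^n(x,y)=1$ implies $\Delta_n(x,y)\ge1-\max_z\pi(z)>0$.

\emph{The case $s\ge2$.} Take $g=1$. We let the guided walk draw its coin tosses in batches. For $x\ge0$ let $h(x)$ be the least square greater than $x$. When $X_n\ge0$, let $H_n$ be the height at which the current ascent ends, and put
\[
Y_n=\big(X_n,\min\{H_n,h(X_n)\}\big).
\]
When $X_n<0$ put $Y_n=X_n$. By the lack of memory of the geometric law, $Y$ is an irreducible Markov chain. Whenever the walk arrives at a square $i^2\ge0$, the second coordinate is drawn afresh as $\min\{i^2+J,(i+1)^2\}$, where $P(J\ge j)=\theta^j$. All other moves are deterministic.

Let $\ell=\lceil2\sqrt n\rceil+1$. On the event $\{X_t\le n\}$, the state $Y_t$ is a function of $X_t,\dots,X_{t+\ell}$. In stationarity this event fails with probability at most $\theta^n$. Apply this at $t=0$ and $t=n$, both to the joint law and to the product of the marginals. The Markov property of $X$ then gives, for $n>\ell$,
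\[
\beta_Y(n)\le\beta_X(n-\ell)+4\theta^n .
\]
By (\ref{eq:walk}), the chain $Y$ has $\rho\le\theta$.

Follow the cycle of $Y$ that starts at $-1$, ascends exactly to height $k^2$, and descends to $-1$. It has $2k^2+1$ steps. Of these, $k+1$ are random, and the product of their probabilities is $(1-\theta)\theta^{k^2}$. The other $2k^2-k$ steps form at most $k+1$ deterministic stretches. Multiplying the inequalities (\ref{eq:steps}) around the cycle gives
\[
(1-\theta)\theta^{k^2}\le C^{2k+2}\,\gamma_r^{\,r(2k^2-k)} .
\]
Take roots of order $k^2$ and let $k\to\infty$. We obtain $\gamma_r\ge\theta^{1/(2r)}$.

\emph{The case $1<s<2$.} Take the states $(l,j)$ with $1\le j\le l$. For $j<l$ the chain moves from $(l,j)$ to $(l,j+1)$. From $(l,l)$ it moves to $(l',1)$ with probability $(1-\theta)\theta^{l'-1}$. Then $\pi(l,j)=(1-\theta)^2\theta^{l-1}$.

Mark the times at which $j=l$. In stationarity the marks are independent and have probability $1-\theta$ each. Starting from $(l,j)$, the same is true of the marks after time $i=l-j$. Couple these marks with those of a stationary copy. The two chains agree at time $n$ if one of the times $i+1,\dots,n-1$ is marked. Under $\pi$, the value $i$ has probability $(1-\theta)\theta^i$. Hence
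\[
\beta(n)\le\sum_{i\ge0}(1-\theta)\theta^i\,\theta^{(n-i-1)_+}=O(n\theta^n).
\]
Let $g(l,l)=l^{-2}\theta^{-l/s}$, and let $g=0$ elsewhere. Then $g\in L^s(\pi)$. If $V\ge g$, then (\ref{eq:steps}) gives
\[
l^{-2}\theta^{-l/s}\le C\gamma_r^{\,r(l-1)}V(l,1)\le\frac{C^2\gamma_r^{\,r(l-1)}V(1,1)}{(1-\theta)\theta^{l-1}} .
\]
Letting $l\to\infty$, we obtain $\gamma_r^{\,r}\ge\theta^{1-1/s}$.
\end{proof}

\subsection{A Rotation with Refreshment}

The upper bound in Theorem \ref{thm:rev}(i) fails without reversibility. On $\mathbb Z/t\mathbb Z$, with $t\ge2$, move from $x$ to $x+1$ with probability $1-1/t$. Otherwise draw a new state uniformly. Then $\beta(n)=(1-1/t)^{n+1}$, so $T\le t$. For $f=1_{\{0\}}$ we get $T\Var f\le1$.

Let $V^{1/2}$ have constants $(M_2,\gamma_2)$. For $0\le n<t$ we have $\Delta_n(-n,0)=(1-1/t)^{n+1}\ge1/4$. So $V\ge V(0)/(4M_2)^2$ everywhere. Also $\pi V\ge V(0)/t$. The geometric mean of these two bounds gives $\pi V\ge V(0)/(4M_2\sqrt t)$. Finally, $|f_c^2|_V\ge1/(4V(0))$, and $\gamma_2\ge\rho$ gives $\gamma_2/(1-\gamma_2)\ge t-1\ge t/2$. Hence $\BB(f)\ge\sqrt t/16$.

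\subsection{Contracting Normals}

Let $P(x,\cdot)=N(\theta x,(1-\theta^2)\Id)$ on $\mathbb R^d$. This chain is reversible and has a density, and $\lambda_*=\theta$. So the best rate is $\theta$ in every dimension. For comparison, the computation in \cite[Section 5]{LN}, where $d=1$ and $\theta=0.5$, uses $\gamma_2=0.971$.

Pinsker's inequality gives $\beta(n)^2\le-\frac d4\ln(1-\theta^{2n})$. By Theorem \ref{thm:rev}, there is an absolute constant $C$ such that
\[
\BB(f)\le C\,\frac{\ln(2d)}{1-\theta}\,\Var f
\]
whenever $\pi|f|^p<\infty$ for some $p>2$. For linear $f$ the asymptotic variance equals $\frac{1+\theta}{1-\theta}\Var f$. With the best $V$, the leading term of (\ref{eq:LN}) therefore exceeds the truth by at most a factor of order $\ln(2d)$.

\section{Concluding Remarks}

For reversible chains, Theorem \ref{thm:rev} confirms the expectation of \cite{LN} that $|f_c^2|_V\,\pi V$ can be brought close to $\Var f$, whenever it can be made finite. It also identifies the other factor, which at its best is of order $\max\{t_{\rm rel},t_{\rm av}\}$. Without reversibility, weighted norms still detect the time scale $T$ up to an absolute constant, but they can miss half of the exponent $\ln(1/\rho)$.

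Our drift functions are built from the kernels $P^n$ and will rarely have a closed form. We make no claim about their one-step minorization constants. Theorem \ref{thm:rev} optimizes the leading term of (\ref{eq:LN}); for the resulting $V$, the term of order $n^{-2}$ is only shown to be finite. The constant $2730$ has not been optimized. The results do locate the losses of the method. For a reversible chain, any excess of a computed leading term over $2730\,T\Var f$ comes from the choice of $V$ or from the way its constants were estimated.

\begin{thebibliography}{99}
\bibitem{BHP} R. Basu, J. Hermon and Y. Peres (2017). Characterization of cutoff for reversible Markov chains. \emph{Ann. Probab.} 45, 1448--1487.
\bibitem{Bax} P. H. Baxendale (2005). Renewal theory and computable convergence rates for geometrically ergodic Markov chains. \emph{Ann. Appl. Probab.} 15, 700--738.
\bibitem{DHN} P. Diaconis, S. Holmes and R. M. Neal (2000). Analysis of a nonreversible Markov chain sampler. \emph{Ann. Appl. Probab.} 10, 726--752.
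\bibitem{GLR} M. A. Gallegos-Herrada, D. Ledvinka and J. S. Rosenthal (2023). Equivalences of geometric ergodicity of Markov chains. \emph{J. Theoret. Probab.}; arXiv:2203.04395.
\bibitem{Gus} P. Gustafson (1998). A guided walk Metropolis algorithm. \emph{Stat. Comput.} 8, 357--364.
\bibitem{Hen} H. Hennion (2007). Quasi-compactness and absolutely continuous kernels. \emph{Probab. Theory Related Fields} 139, 451--471.
\bibitem{Jer} D. C. Jerison (2019). Quantitative convergence rates for reversible Markov chains via strong random times. arXiv:1908.06459.
\bibitem{KM} I. Kontoyiannis and S. P. Meyn (2012). Geometric ergodicity and the spectral gap of non-reversible Markov chains. \emph{Probab. Theory Related Fields} 154, 327--339.
\bibitem{LMN} K. {\L}atuszy\'nski, B. Miasojedow and W. Niemiro (2013). Nonasymptotic bounds on the estimation error of MCMC algorithms. \emph{Bernoulli} 19, 2033--2066.
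\bibitem{LN} K. {\L}atuszy\'nski and W. Niemiro (2011). Rigorous confidence bounds for MCMC under a geometric drift condition. \emph{J. Complexity} 27, 23--38. Numbering follows arXiv:0908.2098.
\bibitem{MT} S. P. Meyn and R. L. Tweedie (2009). \emph{Markov Chains and Stochastic Stability}, 2nd ed. Cambridge University Press.
\bibitem{MS} F. M\"unch and J. Salez (2023). Mixing time and expansion of non-negatively curved Markov chains. \emph{J. \'Ec. polytech. Math.} 10, 575--590.
\bibitem{NT} E. Nummelin and P. Tuominen (1982). Geometric ergodicity of Harris recurrent Markov chains with applications to renewal theory. \emph{Stochastic Process. Appl.} 12, 187--202.
\bibitem{QH} Q. Qin and J. P. Hobert (2021). On the limitations of single-step drift and minorization in Markov chain convergence analysis. \emph{Ann. Appl. Probab.} 31, 1633--1659.
\bibitem{RR} G. O. Roberts and J. S. Rosenthal (1997). Geometric ergodicity and hybrid Markov chains. \emph{Electron. Commun. Probab.} 2, 13--25.
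\bibitem{RT} G. O. Roberts and R. L. Tweedie (2001). Geometric $L^2$ and $L^1$ convergence are equivalent for reversible Markov chains. \emph{J. Appl. Probab.} 38A, 37--41.
\bibitem{Rota} G.-C. Rota (1962). An ``Alternierende Verfahren'' for general positive operators. \emph{Bull. Amer. Math. Soc.} 68, 95--102.
\bibitem{RdF} J. L. Rubio de Francia (1984). Factorization theory and $A_p$ weights. \emph{Amer. J. Math.} 106, 533--547.
\bibitem{Starr} N. Starr (1966). Operator limit theorems. \emph{Trans. Amer. Math. Soc.} 121, 90--115.
\bibitem{Stein} E. M. Stein (1961). On the maximal ergodic theorem. \emph{Proc. Natl. Acad. Sci. USA} 47, 1894--1897.
\bibitem{WA} G. Wolfer and P. Alquier (2024). Optimistic estimation of convergence in Markov chains with the average-mixing time. arXiv:2402.10506.
\end{thebibliography}

\end{document}
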